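# A priori stopping rules for stochastic approximation in a known convex sector, without stability

Claude

*Autonomous unpublished manuscript*

**Keywords:** Stochastic approximation; Stopping rules; Sector conditions; Sample complexity

**Abstract.** Finite-sample stopping rules for solving $f(x)=0$ from noisy measurements usually rest on a stability condition. We assume instead that $f(x)\in\mathcal A(x-x^*)$ for a known compact convex set $\mathcal A$ of $n\times n$ matrices, and that the noise is a martingale difference with covariance at most $\sigma^2I$. We seek $\|\hat x-x^*\|^2\le\alpha\|x_0-x^*\|^2+\beta$ with probability $1-\delta$, after a number of measurements fixed in advance. For small $\alpha$ and $\delta$, this is possible if and only if every matrix in $\mathcal A$ is nonsingular. When the singular values lie in $[\mu,\kappa\mu]$,
$$O\Big(\frac{\sigma^2}{\mu^2\beta}\Big(n\log 2\kappa+\log\frac1\delta\Big)+n^2\log\frac{2\kappa}{\alpha}+n\log\frac1\delta\Big)$$
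measurements suffice, even for sectors on which the Robbins–Monro recursion fails with every constant gain matrix. In the worst case over sectors, the first term is optimal for $n\ge2$ and $\kappa\ge288$, and the growth $n^2\log(1/\alpha)$ is optimal for large $n$. The bounds count measurements; the procedure is not computationally efficient.

## 1. Introduction

Stochastic approximation (Robbins & Monro, 1951; Blum, 1954) locates the zero of a function that can only be measured with noise. In identification and iterative learning, each measurement is an experiment, so the user wants to know beforehand how many will be needed.

The classical stopping rules are justified asymptotically (Sielken, 1973; Yin, 1990; Glynn & Whitt, 1992). Wada and Fujisaki (2015) give a finite-sample rule computed from prior information alone. That information is a sector: the Jacobian, averaged along rays from the solution, lies in a ball around a multiple of the identity. Later finite-sample work covers contractions in other norms (Chen, Maguluri, Shakkottai, & Shanmugam, 2020), general Lyapunov functions (Dieuleveut, Fort, Moulines, & Wai, 2023), and data-dependent stopping (Aolaritei & Jordan, 2025; Aolaritei, Lévy, Bach, & Jordan, 2026). These analyses all use a function that decreases along the mean dynamics. Ruppert (1985) avoids the usual sign condition by a Newton–Raphson recursion, but he requires smoothness and his results are asymptotic.

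Stability, however, is a property of one recursion. It does not tell us which sectors admit an a priori stopping rule, or at what cost. An obvious necessary condition is that every *linear* equation in the sector have a unique solution. Whether this suffices for the nonlinear equations is the root-finding counterpart of Aizerman's problem, whose answer for stability is negative (Pliss, 1958).

The closest results concern contractions with exact measurements. Chen, Li, and Yannakakis (2024) find fixed points in the $\ell_\infty$ norm with polynomially many queries. Haslebacher, Lill, Schnider, and Weber (2025) use a centerpoint theorem to obtain, for each $\ell_p$ norm on a cube, a bound that is quadratic in $n$ and logarithmic in the accuracy. They ask whether general norms can be handled, and whether the dependence on $n$ can be made nearly linear for $\ell_p$, as in the Euclidean case (Huang, Khachiyan, & Sikorski, 1999). Polynomial-time algorithms for fixed $p$ have since appeared (Daskalakis, Farina, & Zhang, 2026; arXiv:2612.20066).

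In this paper, we show that nonsingularity is sufficient for every known compact convex sector. The condition number enters the stopping time only logarithmically, and the noise needs only a bounded covariance. We also prove two lower bounds. First, the noise can cost a factor $\log\kappa$ more than it does under the assumption of Wada and Fujisaki. Second, in high dimension, reducing the initial error can cost order $n^2$ measurements per halving, even without noise and even for maps that contract toward the solution in a known norm.

Several ingredients are borrowed. Keeping weights on candidate solutions comes from probabilistic bisection (Horstein, 1963; Frazier, Henderson, & Waeber, 2019). Combining multiplicative weights with a fixed point comes from regret minimization (Stoltz & Lugosi, 2007; Gordon, Greenwald, & Marks, 2008), and related query choices appear in the contraction papers above. Our reweighting is an M-estimator of scatter (Kent & Tyler, 1991), used to bound leverage as in Forster (2002) and Cohen et al. (2015). Our truncation is in the spirit of Catoni (2012). The key new step is a single recursion that averages when the signal is weak and cuts the candidate set when it is strong.

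Section 2 states the stopping rule and the lower bounds. Section 3 gives examples, Section 4 contains the proofs, and Section 5 concludes.

## 2. A stopping rule for a convex sector

We consider the equation $f(x)=0$ for an unknown Borel function $f:\mathbb R^n\to\mathbb R^n$. At points $x_1,x_2,\dots$ of our choice, we measure
$$y_k=f(x_k)+\xi_k .$$
A *sector* is a nonempty compact convex set $\mathcal A\subset\mathbb R^{n\times n}$, and $\mathcal Ae:=\{Ae:A\in\mathcal A\}$. The symbol $\|\cdot\|$ denotes the Euclidean norm and its induced matrix norm. The letters $C$ and $c$ denote positive absolute constants.

**Assumption 1.** For a known sector $\mathcal A$ and an unknown $x^*\in\mathbb R^n$,
$$f(x)\in\mathcal A(x-x^*)\qquad\text{for all }x\in\mathbb R^n. \tag{1}$$

For continuously differentiable $f$ with $f(x^*)=0$, this holds whenever $\int_0^1\nabla f(x^*+t(x-x^*))\,dt\in\mathcal A$ for all $x$. Convexity is natural, because this average lies in any closed convex set containing the Jacobians. Assumption 1 requires neither continuity of $f$ nor stability of $\dot x=-f(x)$.

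**Assumption 2.** Conditionally on the past and on $x_k$, the noise $\xi_k$ has mean zero and covariance at most $\sigma^2I$, where $\sigma\ge0$ is known.

Let $x_0$ be an initial candidate. An *$(\alpha,\beta,\delta)$-rule of length $N$* is a possibly randomized procedure that makes at most $N$ measurements and returns $\hat x$ with
$$\mathsf P\big(\|\hat x-x^*\|^2\le\alpha\|x_0-x^*\|^2+\beta\big)\ge1-\delta \tag{2}$$
whenever Assumptions 1 and 2 hold. This is the two-parameter criterion of Wada and Fujisaki, stated in probability rather than in mean square. No bound on $\|x_0-x^*\|$ is supplied. Let $N^*(\mathcal A)$ be the least possible length, with $N^*(\mathcal A)=\infty$ if there is no rule.

Our procedure keeps a probability vector on a finite set of candidate solutions. At any point, each candidate predicts a direction with which $f$ must be positively correlated. We measure at a point where these predictions cancel, and then reward the candidates whose predictions agree with the measurement. Section 4.2 gives the formulas.

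**Theorem 3.** *Suppose that the singular values of all matrices in the sector $\mathcal A$ lie in $[\mu,\kappa\mu]$, where $\mu>0$. For $\alpha\in(0,1]$, $\beta>0$ and $\delta\in(0,1/2]$, there is a deterministic $(\alpha,\beta,\delta)$-rule of length at most $C(\tau_1+\tau_2)$, where*
$$\tau_1:=n\Big(n\log\frac{2\kappa}{\alpha}+\log\frac1\delta\Big),\qquad 
\tau_2:=\frac{\sigma^2}{\mu^2\beta}\Big(n\log2\kappa+\log\frac1\delta\Big).$$

The term $\tau_1$ pays for the initial error and $\tau_2$ pays for the noise. The next theorem applies to all procedures, including randomized ones.

**Theorem 4.** *Let $\alpha\in(0,1/4]$, $\beta>0$ and $\delta\in(0,1/8]$.*

*(a) Let $\mu$ be the least singular value of the matrices in a sector $\mathcal A$. If $\mu=0$, then $N^*(\mathcal A)=\infty$. Otherwise,*
$$N^*(\mathcal A)\ge c\,\frac{\sigma^2}{\mu^2\beta}\log\frac1\delta .$$

*(b) For $n\ge2$, $\mu>0$ and $\kappa\ge288$, there is a sector with singular values in $[\mu,\kappa\mu]$ such that*
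$$N^*(\mathcal A)\ge c\,\frac{\sigma^2}{\mu^2\beta}\,n\log\kappa .$$
*This holds even if the noise is independent Gaussian and $f$ is continuously differentiable with $\nabla f(x)\in\mathcal A$ everywhere.*

*(c) For every sufficiently large $n$, there are a norm $V$ on $\mathbb R^n$ and $\eta\in(0,1)$, both depending only on $n$, such that the sector*
$$\mathcal A=\{A:\|I-A\|_V\le1-\eta\} \tag{3}$$
*satisfies $N^*(\mathcal A)\ge c\,n^2\log(1/\alpha)$ for all $\alpha\le1/320$, even when $\sigma=0$. Here $\|\cdot\|_V$ is the matrix norm induced by $V$.*

Both proofs are given in Section 4. Together, the theorems answer the question raised in the introduction.

**Corollary 5.** *For $\alpha\in(0,1/4]$, $\beta>0$ and $\delta\in(0,1/8]$, a sector admits an $(\alpha,\beta,\delta)$-rule if and only if it contains no singular matrix.*

The comparison with linear equations is also quantitative. Take any nonsingular sector, with $\mu$ as in (a). If in addition $\delta\le(2\kappa)^{-n}$ and $\tau_2\ge\tau_1$, then $N^*(\mathcal A)$ has order $\sigma^2\log(1/\delta)/(\mu^2\beta)$. The proof of (a) shows that one linear equation with a known matrix already costs this much.

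In the worst case over sectors, (a) and (b) match $\tau_2$, and (c) matches the coefficient of $\log(1/\alpha)$ in $\tau_1$. We do not claim that the other two terms of $\tau_1$ are necessary.

## 3. Examples

**Example 6 (a Euclidean ball).** The assumption of Wada and Fujisaki gives (1) with $\mathcal A=\{A:\|I-A/\zeta\|\le1-\eta\}$. Here $\mu=\eta\zeta$ and $\kappa\le2/\eta$. For noise covariance $\sigma^2I$, their mean-square rule has length of order
$$\frac1{\eta\sqrt\alpha}+\frac{n\sigma^2}{\mu^2\beta}.$$
At a fixed confidence level, Theorem 3 replaces the first term by $n^2\log(2/(\eta\alpha))$ and multiplies the second by $\log2\kappa$. By Theorem 4(b), this last factor cannot be removed for general sectors.

**Example 7 (an arbitrary known norm).** Let $T:\mathbb R^n\to\mathbb R^n$ be Borel and satisfy
$$V(T(x)-x^*)\le(1-\eta)V(x-x^*)$$
for a known norm $V$. Put $f(x)=x-T(x)$ and $e=x-x^*$. For $e\neq0$, take $v$ of dual norm one with $\langle v,e\rangle=V(e)$. Then
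$$A=I-(e-f(x))\,v^{\mathrm T}/V(e) \tag{4}$$
lies in the sector (3) and satisfies $Ae=f(x)$.

By John's theorem, we can choose coordinates in which $\|e\|\le V(e)\le\sqrt n\|e\|$, so that $\kappa\le2n/\eta$. Hence $O(n^2\log(2n/(\eta\alpha)))$ exact measurements suffice in these coordinates. For maps defined on all of $\mathbb R^n$, this extends the quadratic bound of Haslebacher et al. (2025) to every known norm. Theorem 4(c) shows that the factor $n^2$ is necessary for some norms when contraction is assumed only toward $x^*$.

**Example 8 (no constant gain works).** Identify $\mathbb R^4$ with $\mathbb C^2$, and let $\mathcal A$ consist of
$$A(s,t)=\begin{bmatrix}1+(2-\mathrm i)t&(1+\mathrm i)s\\(1+\mathrm i)s&1-(2-\mathrm i)t\end{bmatrix},\qquad s,t\in\mathbb R,\quad|s|+|t|\le1 .$$
The complex determinant is $1-3t^2+\mathrm i(4t^2-2s^2)$. It vanishes only when $t^2=1/3$ and $s^2=2/3$, which is outside the range. Thus Theorem 3 applies.

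Since $A(s,t)^{-1}=A(-s,-t)/\det A(s,t)$, we have
$$A(1,0)^{-1}+A(-1,0)^{-1}+2A(0,1)^{-1}+2A(0,-1)^{-1}=0 .$$
Let $G$ be any invertible real $4\times4$ matrix. Multiplying by $G^{-1}$ and taking real traces shows that $\operatorname{Tr}(GA)^{-1}\le0$ for one of these four matrices $A$. Then $GA$ has an eigenvalue $\lambda$ with $\operatorname{Re}\lambda\le0$. For singular $G$, take $\lambda=0$.

In both cases $|1-a_k\lambda|\ge1$ for every $a_k>0$. Therefore, for every $G$ and all positive step sizes, the recursion $x_{k+1}=x_k-a_kGy_k$ fails to converge to $x^*$, from some initial point, on a noiseless linear equation in this sector.

## 4. Proofs of the theorems

### 4.1. Balanced points

Let $\mathcal A$ be as in Theorem 3, put $L=\kappa\mu$, and fix $r>0$. Let $\pi(e)$ be the point of least norm in the compact convex set $\mathcal Ae$. Then $\|\pi(e)\|\ge\mu\|e\|$, and $\langle\pi(e),Ae\rangle\ge\|\pi(e)\|^2$ for every $A\in\mathcal A$. If $e_i\to e$, every limit point of $\pi(e_i)$ is a point of least norm in $\mathcal Ae$, so $\pi$ is continuous. Consequently,
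$$g(e):=\min\Big\{1,\frac{\|e\|}{r}\Big\}\frac{\pi(e)}{\|\pi(e)\|},\qquad g(0):=0,$$
is continuous and satisfies
$$\langle g(e),Ae\rangle\ge\mu\|g(e)\|\,\|e\|\qquad(A\in\mathcal A). \tag{5}$$

**Lemma 9.** *Let $\Theta$ be a finite subset of the ball with center $\bar x$ and radius $R$. Let $p$ be a strictly positive probability vector on $\Theta$, and let $K,\omega>0$. There are a point $x$ with $\|x-\bar x\|\le(\kappa+1)R$ and numbers $w_\theta\in(0,1]$ such that $h_\theta:=w_\theta g(x-\theta)$ satisfy*
$$\sum_\theta p_\theta h_\theta=0,\qquad\sum_\theta p_\theta(1-w_\theta)\le\frac n{K^2}, \tag{6}$$
$$|\langle h_\theta,z\rangle|\le K\big(|z|_p+\omega\|z\|\big)\qquad(\theta\in\Theta,\ z\in\mathbb R^n), \tag{7}$$
*where $|z|_p^2:=\sum_\theta p_\theta\langle h_\theta,z\rangle^2$.*

**Proof.** First fix any $x$ and write $g_\theta=g(x-\theta)$. For $t\in\mathbb R^\Theta$, define
$$S=\omega^2I+\sum_\theta p_\theta \mathrm e^{t_\theta}g_\theta g_\theta^{\mathrm T},\qquad
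\Psi(t)=K^2\sum_\theta p_\theta(t_\theta-\mathrm e^{t_\theta})-\log\det S .$$
By the Cauchy–Binet formula, $\det S$ is a polynomial in the numbers $\mathrm e^{t_\theta}$ with nonnegative coefficients. Hence $\log\det S$ is convex in $t$, and $\Psi$ has a negative definite Hessian. Since $\det S\ge\omega^{2n}$, we have $\Psi(t)\to-\infty$ as $\|t\|\to\infty$. Thus $\Psi$ has a unique maximizer, which is continuous in $(p,x)$ by the implicit function theorem.

At the maximizer, set $w_\theta=\mathrm e^{t_\theta/2}$. Stationarity reads
$$h_\theta^{\mathrm T}S^{-1}h_\theta=K^2(1-w_\theta^2).$$
This gives $w_\theta\le1$, and (7) follows from the Cauchy–Schwarz inequality. Averaging over $p$ gives
$$K^2\sum_\theta p_\theta(1-w_\theta^2)=\operatorname{Tr}\big(S^{-1}(S-\omega^2I)\big)\le n,$$
which implies the inequality in (6).

It remains to choose $x$. Fix $A_0\in\mathcal A$ and consider the continuous field $H(x)=A_0^{\mathrm T}\sum_\theta p_\theta h_\theta$. On the sphere $\|x-\bar x\|=(\kappa+1)R$, (5) gives
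$$\langle g_\theta,A_0(x-\bar x)\rangle\ge\|g_\theta\|\,(\mu\|x-\theta\|-LR)\ge0 .$$
Thus $\langle H(x),x-\bar x\rangle\ge0$ on that sphere. By Brouwer's theorem, $H$ has a zero in the closed ball. Since $A_0$ is invertible, this zero satisfies (6). ∎

We always take the lexicographically smallest such zero, which is a Borel function of $p$.

### 4.2. Localization

**Lemma 10.** *Given $\bar x$, $R>0$, $\varepsilon>0$ and $\delta\in(0,1/2]$, there is a procedure that makes at most*
$$C\Big(\frac{\sigma^2}{\mu^2\varepsilon^2}+n\Big)\Big(n\log\Big(2+\frac{\kappa R}{\varepsilon}\Big)+\log\frac1\delta\Big) \tag{8}$$
*measurements. If $\|\bar x-x^*\|\le R$, its output is within $\varepsilon$ of $x^*$ with probability at least $1-\delta$.*

**Proof.** *Step 1: the procedure.* Set
$$\gamma=2^{-10},\quad r=\frac\varepsilon4,\quad K^2=\frac n\gamma,\quad\bar\sigma^2=\sigma^2+\frac{n\mu^2r^2}{\gamma},$$
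$$\lambda=\frac{\gamma\mu r}{\bar\sigma^2},\quad\nu=\lambda\mu r,\quad\omega=\frac{\bar\sigma}{L(\kappa+2)R}.$$
These choices give
$$\lambda^2\bar\sigma^2=\gamma\nu,\qquad\nu\le K^2\nu\le\gamma,\qquad K\lambda\bar\sigma\le\gamma. \tag{9}$$
Let $\Theta$ be a $(\gamma r/\kappa)$-net in the ball with center $\bar x$ and radius $R$, with $|\Theta|\le(1+2\kappa R/(\gamma r))^n$. Define
$$Q(b)=\begin{cases}1/2,&b\le-1/2,\\ 1/2+3(b+1/2)^2,&-1/2\le b\le-1/4,\\ 1+b-b^2,&-1/4\le b\le1/2,\\ 5/4,&b\ge1/2.\end{cases}$$
This function is continuously differentiable, with $0\le Q'\le3/2$ and, piecewise, $-2\le Q''\le6$. Taylor's formula and the identity $1/Q=2-Q+(Q-1)^2/Q$ give, for all real $b$ and $d$,
$$Q(b+d)\le Q(b)+Q'(b)d+3d^2,\qquad\frac1{Q(b)}\le1-b+6b^2. \tag{10}$$

Start with $p$ uniform on $\Theta$. In each round, take $x$, $w$ and $h$ from Lemma 9, and make two measurements at $x$, first $y'$ and then $y$. Put
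$$s=\frac1{\max\{1,\,16K\lambda|y'|_p\}},\qquad
U_\theta=Q\big(s\lambda\langle h_\theta,y\rangle\big)\big(1+\nu(1-w_\theta)\big),$$
and update
$$p_\theta\leftarrow p_\theta U_\theta/Z,\qquad Z=\sum_\theta p_\theta U_\theta .$$
Stop after $T=\lceil8D/\nu\rceil$ rounds, where $D=\log|\Theta|+2\log(2/\delta)$. Return the first of the $T$ points that has more than half of them within distance $2r$, or $\bar x$ if there is none. The number $2T$ is bounded by (8).

*Step 2: the normalizer.* Assume $\|\bar x-x^*\|\le R$. In Steps 2–4, we condition on the history before one round. Write $y'=f(x)+\xi'$ and $y=f(x)+\xi$, and set
$$\varphi=\lambda|f(x)|_p,\quad\Delta=\lambda|\xi'|_p,\quad b_\theta=s\lambda\langle h_\theta,f(x)\rangle,\quad d_\theta=s\lambda\langle h_\theta,\xi\rangle .$$
Since $\|h_\theta\|\le1$, we have $\mathsf E\Delta^2\le\gamma\nu$. Given $y'$, each $d_\theta$ has mean zero and variance at most $\gamma\nu$. Moreover, $\sum p_\theta b_\theta=0$ and $\sum p_\theta b_\theta^2=s^2\varphi^2$.

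Let $G=\{\Delta\le\varphi/2\}$. On $G$, we have $\varphi\le2\lambda|y'|_p$, so $sK\varphi\le1/8$. Also $\omega\|f(x)\|\le\bar\sigma$, because $\|x-x^*\|\le(\kappa+2)R$. Hence (7) and (9) give $|b_\theta|\le1/8+\gamma\le1/4$, and
$$\sum_\theta p_\theta Q(b_\theta)=1-s^2\varphi^2\qquad\text{on }G .$$
Outside $G$, (10) bounds this sum by $1+3\varphi^2\le1+12\Delta^2$.

By (10), including $d_\theta$ adds at most $3\gamma\nu$ in expectation. By (6), the second factor of $U_\theta$ adds at most $\frac54\gamma\nu$. With $\Gamma:=\mathsf E[s^2\varphi^2\mathbf 1_G]$, we obtain
$$\mathsf EZ\le\exp(-\Gamma+17\gamma\nu). \tag{11}$$

*Step 3: the correct candidate.* Let $\theta^\circ\in\Theta$ be nearest to $x^*$, and let $\chi$ be the indicator of $\|x-\theta^\circ\|\ge r$. For some $A\in\mathcal A$,
$$f(x)=A(x-\theta^\circ)+A(\theta^\circ-x^*).$$
Thus (5) gives $\langle g(x-\theta^\circ),f(x)\rangle\ge\mu r(\chi-\gamma)$. Writing $w=w_{\theta^\circ}$, we have
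$$b_{\theta^\circ}\ge u:=sw\nu(\chi-\gamma),\qquad|u|\le\nu .$$
Monotonicity of $Q$, together with (9) and (10), yields
$$\mathsf E\Big[\frac1{Q(b_{\theta^\circ}+d_{\theta^\circ})}\,\Big|\,y'\Big]\le1-u+6(\nu^2+\gamma\nu)\le1-sw\nu\chi+13\gamma\nu .$$
Let $\bar s=\mathsf Es$. We have $(1+\nu(1-w))^{-1}\le\exp(-\nu(1-w)+\gamma\nu)$ and $w\chi\bar s+1-w\ge\chi\bar s$. Therefore
$$\mathsf E[1/U_{\theta^\circ}]\le\exp(-\nu\chi\bar s+14\gamma\nu). \tag{12}$$

*Step 4: one of the two bounds makes progress.* By (9) and Markov's inequality, the event $F=\{\Delta\le1/(64K)\}$ has probability at least $1-4096\gamma^2\ge1/2$.

If $\varphi\le1/(32K)$, then $s=1$ on $F$, so $\bar s\ge1/2$.

If $\varphi>1/(32K)$, then $F\subset G$ and $\lambda|y'|_p\le2\varphi$ on $F$. Hence $s\varphi\ge1/(32K)$ on $F$, and $\Gamma\ge\gamma/(2K^2)\ge\nu/2$.

In both cases,
$$\Gamma+\nu\chi\bar s\ge\nu\chi/2. \tag{13}$$

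*Step 5: summation.* Attach the round number $k$ to these quantities. By (11) and (12), each of
$$\prod_{k=1}^TZ_k\,\mathrm e^{\Gamma_k-17\gamma\nu},\qquad\prod_{k=1}^TU_{\theta^\circ,k}^{-1}\,\mathrm e^{\nu\chi_k\bar s_k-14\gamma\nu}$$
has expectation at most one. With probability at least $1-\delta$, both are at most $2/\delta$.

The final weight of $\theta^\circ$ is at most one, so $\prod_kZ_k/U_{\theta^\circ,k}\ge1/|\Theta|$. Multiplying the two bounds and using (13), we get $\sum_k(\nu\chi_k/2-31\gamma\nu)\le D$. Hence
$$\frac1T\sum_{k=1}^T\chi_k\le62\gamma+\frac14<\frac12 .$$
More than half of the points are thus within $r$ of $\theta^\circ$, and each of them qualifies as an output. Since two majorities intersect, every qualifying point is within $3r$ of $\theta^\circ$, and so within $4r=\varepsilon$ of $x^*$. ∎

### 4.3. Proof of Theorem 3

Put $\varrho=\sigma^2/(\mu^2\beta)$ and $d_0=\|x_0-x^*\|$. We first bound $d_0$ by the median-of-means method (see Lugosi & Mendelson, 2019).

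Take a $1/2$-net of the unit sphere with at most $5^n$ points. At $x_0$, measure $\ell=\lceil8\log(4\cdot5^n/\delta)\rceil$ blocks, each of size $\max\{1,\lceil4\varrho\rceil\}$. For a net vector $v$, each block mean of $\langle v,y\rangle$ misses $\langle v,f(x_0)\rangle$ by more than $\mu\sqrt\beta$ with conditional probability at most $1/4$. By the Azuma–Hoeffding inequality, the median of the block means does so with probability at most $\mathrm e^{-\ell/8}$.

Let $Y$ be the largest absolute value of these medians, and put $R=2Y/\mu+2\sqrt\beta$. With probability at least $1-\delta/4$,
$$\tfrac12\|f(x_0)\|-\mu\sqrt\beta\le Y\le\|f(x_0)\|+\mu\sqrt\beta,$$
and hence
$$d_0\le R\le2\kappa d_0+4\sqrt\beta. \tag{14}$$
Set $\varepsilon=\max\{\sqrt\beta,\sqrt\alpha R/(8\kappa)\}$. Under (14), $\varepsilon^2\le\alpha d_0^2+\beta$.

Let $J$ be the least nonnegative integer with $4^Jn\ge\varrho$. Apply Lemma 10 with center $x_0$, radius $R$, accuracy $2^J\varepsilon$ and failure probability $\delta/4$. On every sample path, $\kappa R/\varepsilon\le8\kappa^2/\sqrt\alpha$ and $\sigma^2/(\mu^24^J\varepsilon^2)\le n$. This call therefore makes at most $C\tau_1$ measurements.

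Next, for $j=J-1,\dots,0$, apply the lemma around the preceding output, with radius $2^{j+1}\varepsilon$, accuracy $2^j\varepsilon$ and failure probability $2^{-j-2}\delta$. Since $n<4^{-j}\varrho$ for these $j$, the calls together make at most
$$C\sum_{j\ge0}4^{-j}\varrho\Big(n\log2\kappa+\log\frac1\delta+j\Big)=O(\tau_2)$$
measurements.

Estimating $R$ costs $O((1+\varrho)(n+\log(1/\delta)))=O(\tau_1+\tau_2)$. Each use of the lemma is conditional on the past, and the failure probabilities sum to at most $\delta$. Outside the failure events, the last output is within $\varepsilon$ of $x^*$, which gives (2). ∎

### 4.4. Proof of Theorem 4(a) and (b)

By translation, we take $x_0=0$ in all lower bounds. In this subsection the noise is independent $\mathcal N(0,\sigma^2I)$. We use Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and the Bretagnolle–Huber inequality $P(E)+P'(E^c)\ge\frac12\mathrm e^{-\mathrm{KL}(P\|P')}$ (Tsybakov, 2009, Chapter 2).

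**(a)** Choose $A\in\mathcal A$ and a unit vector $v$ with $\|Av\|=\mu$. Consider $f(x)=A(x-x^*)$ with $x^*=\pm2\sqrt\beta\,v$. Since $4\alpha\beta+\beta<4\beta$, no output is acceptable for both signs.

If $\mu=0$, the two problems generate the same data, so no rule exists. If $\mu,\sigma>0$, the divergence between the laws of the two runs is at most $8N\mu^2\beta/\sigma^2$. Hence $2\delta\ge\frac12\exp(-8N\mu^2\beta/\sigma^2)$, which gives the bound because $\delta\le1/8$.

**(b)** We may assume $\sigma>0$. Measure $x$ in units of $2\sqrt\beta$ and $f$ in units of $12\mu\sqrt\beta$. Then $\beta$ becomes $1/4$, the noise level becomes $\varsigma=\sigma/(12\mu\sqrt\beta)$, and the singular values must lie in $[1/6,\kappa/6]$.

Put $\rho=72/\kappa$, and define
$$\mathcal A=\left\{\begin{bmatrix}1&b^{\mathrm T}\\0&B\end{bmatrix}:\ B=B^{\mathrm T},\ I\preceq B\preceq(1+\rho^{-1})I,\ \|b\|\le5\lambda_{\min}(B)\right\}.$$
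This set is compact and convex. Since $\|B^{-1}b\|\le5$, the inverses of its members have norm at most $6$. The members have norm at most $6(1+\rho^{-1})\le\kappa/6$.

Let $\Theta$ be a $2\rho$-separated subset of the unit ball of $\mathbb R^{n-1}$ with $|\Theta|\ge(2\rho)^{-(n-1)}$. Write $x=(v,u)\in\mathbb R\times\mathbb R^{n-1}$. For $a\in\{-1,0,1\}$ and $\theta\in\Theta$, put $e=u-\theta$ and
$$f_{a,\theta}(v,u)=\left(v-a\Big(1-\frac{\|e\|^2}{\rho^2}\Big)_+^2,\ \ e+\frac e{\sqrt{\|e\|^2+\rho^2}}\right).$$
This function is continuously differentiable and vanishes at $(a,\theta)$. Its Jacobian has the block form above, with the eigenvalues of $B$ between $1+\rho^2(\|e\|^2+\rho^2)^{-3/2}$ and $1+\rho^{-1}$. The vector $b$ vanishes unless $\|e\|<\rho$, and in that case $\|b\|\le1.6/\rho$ and $\lambda_{\min}(B)\ge1/(3\rho)$. The Jacobian therefore lies in $\mathcal A$.

Fix a rule of length $N$ and put $\mathcal I=N/\varsigma^2$. Let $P_{a,\theta}$ be the law of its run on $f_{a,\theta}$, and let $P_0$ be the law on $f(x)=x$. Let $H_\theta$ count the measurements with $\|u-\theta\|<\rho$, and put $h=\lfloor\varsigma^2/16\rfloor$. Since $\sum_\theta H_\theta\le N$, some $\theta$ satisfies
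$$P_0(H_\theta>h)\le16\mathcal I/|\Theta| .$$
We have $\|f_{0,\theta}(x)-x\|\le2$ everywhere, so $dP_{0,\theta}/dP_0$ has second moment at most $\mathrm e^{4\mathcal I}$ under $P_0$. By the Cauchy–Schwarz inequality,
$$P_{0,\theta}(H_\theta>h)\le\big(16\mathcal I\mathrm e^{4\mathcal I}/|\Theta|\big)^{1/2}. \tag{15}$$

Suppose that the right-hand side is at most $1/4$, and let $\hat v$ be the first coordinate of the output. For some $a\in\{-1,1\}$, the event $E=\{H_\theta\le h,\ a\hat v\le0\}$ then has $P_{0,\theta}(E)\ge3/8$.

Modify the experiment on $f_{a,\theta}$ so that the term containing $a$ is present only in the first $h$ measurements counted by $H_\theta$. This does not change the probability of $E$. The modified law has divergence at most $h/(2\varsigma^2)\le1/32$ from $P_{0,\theta}$. Pinsker's inequality gives $P_{a,\theta}(E)\ge1/4$.

On $E$, the squared error is at least $1$, whereas (2) allows at most $2\alpha+1/4\le3/4$. This contradicts $\delta\le1/8$. The right-hand side of (15) thus exceeds $1/4$, so
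$$(\kappa/144)^{n-1}\le|\Theta|<256\,\mathcal I\mathrm e^{4\mathcal I}\le\mathrm e^{260\mathcal I}.$$
For $n\ge2$ and $\kappa\ge288$, this gives $\mathcal I\ge cn\log\kappa$. ∎

### 4.5. Proof of Theorem 4(c)

We hide order $n$ bits at each scale and arrange that a measurement reveals only order $1/n$ bits. Write $x=(u,z)\in\mathbb R^d\times\mathbb R^m$, where $d=\lfloor n/2\rfloor$ and $m=n-d$. Put $k=\lfloor m/2\rfloor-1$. We identify a polynomial of degree less than $m$ with its coefficient vector in $\mathbb R^m$.

The following lemma uses the classical argument on zeros of orthogonal polynomials (Szegő, 1975).

**Lemma 11.** *For each $z\in\mathbb R^m$, there are polynomials $P_1,\dots,P_k$ of degree less than $m$ with $\langle P_i,z\rangle\le0$, and a set $X\subset\mathbb R$ with $|X|\le k+1$, such that every $t\notin X$ satisfies $P_i(t)>0$ for at least $k-1$ indices $i$.*

**Proof.** Suppose first that a nonzero polynomial $\Pi$ of degree at most $k$ has $\langle\Pi^2,z\rangle\le0$. Take every $P_i=\Pi^2$, and let $X$ be its real zero set.

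Otherwise, $(P,\tilde P)\mapsto\langle P\tilde P,z\rangle$ is an inner product on the polynomials of degree at most $k$. Since $2k+1<m$, there is a monic $\Pi$ of degree $k+1$ with $\langle\Pi P,z\rangle=0$ whenever $\deg P\le k$.

The zeros of $\Pi$ are real and simple. If not, we could write $\Pi=\Pi_1\Pi_2$ with $\Pi_2$ a nonnegative quadratic. Then $\Pi\Pi_1$ would be a nonzero sum of squares of polynomials of degree at most $k$, contradicting $\langle\Pi\Pi_1,z\rangle=0$.

Let $X=\{s_0<\dots<s_k\}$ be the zeros, and set
$$P_i(t)=\frac{\Pi(t)^2}{(t-s_{i-1})(t-s_i)}.$$
Orthogonality gives $\langle P_i,z\rangle=0$. For $t\notin X$, we have $P_i(t)>0$ unless $s_{i-1}<t<s_i$. ∎

*Step 1: the norm.* For large $n$, a random choice of normalized sign vectors gives unit vectors $a_1,\dots,a_M\in\mathbb R^d$ with
$$M=\lceil\mathrm e^{cn}\rceil,\qquad|\langle a_i,a_j\rangle|\le2^{-11}\quad(i\ne j).$$
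Let $b_j\in\mathbb R^m$ be the unit vector along $(1,j,\dots,j^{m-1})$. Then $\langle P,b_j\rangle$ has the sign of $P(j)$.

Choose a smooth $\psi:\mathbb R\to[0,1]$ that is zero below $0.9$ and one above $0.95$. For $u\ne0$, define
$$o(u)=\|u\|\sum_j\Big[\psi\Big(-\frac{\langle u,a_j\rangle}{\|u\|}\Big)-\psi\Big(\frac{\langle u,a_j\rangle}{\|u\|}\Big)\Big]b_j .$$
At most one of these values of $\psi$ is nonzero. Thus $o$ is odd, $\|o(u)\|\le\|u\|$, and $o(u)=\|u\|b_j$ on the cone over the ball $\|u+a_j\|\le1/4$.

Choose a smooth $\phi:[0,\infty)\to[0,1]$ that is one on $[0,1]$ and zero on $[2,\infty)$, with $|\phi'|\le2$. Put
$$W(u,z)=\|z\|^2-2\phi\Big(\frac{\|z\|}{\Lambda\|u\|}\Big)\langle z,o(u)\rangle,\qquad\Phi(u,z)=\|u\|^2+\epsilon W(u,z),$$
where the second term of $W$ is zero at $u=0$. Both functions are even, homogeneous of degree two, and smooth away from the origin.

The second term of $W$ has a $z$-gradient of norm at most $10\|u\|$ and a $z$-Hessian of norm $O(1/\Lambda)$. Fix $\Lambda\ge40$ so large that $\nabla^2_{zz}W\succeq I$. The full Hessian of $W$ is bounded by homogeneity. A Schur complement then shows that $\nabla^2\Phi\succ0$ away from the origin for all sufficiently small $\epsilon>0$.

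Fix such an $\epsilon$ that also satisfies $\epsilon\|\nabla W(e)\|\le\|e\|/528$ for all $e$. Then $\Phi$ is convex, positive away from the origin, and has a Lipschitz gradient. In particular, $V=\sqrt\Phi$ is a norm.

*Step 2: cells.* Apply Lemma 11 at each point of the ball $\|z\|\le30$. By continuity and compactness, this ball has a finite Borel partition with the following property. Each cell has polynomials $P_1,\dots,P_k$ and a set $X$ of at most $k+1$ indices in $\{1,\dots,M\}$. Every $j\notin X$ has at least $k-1$ indices $i$ with $P_i(j)>0$, which we call *admissible*. For these pairs $(i,j)$,
$$\langle P_i,\tfrac34b_j-z\rangle\ge c_n\qquad\text{throughout the cell}, \tag{16}$$
where $c_n>0$ depends only on $n$.

*Step 3: a random equation.* Fix $J\ge1$. Independently for each *level* $\ell=0,\dots,J-1$, draw $j_\ell$ uniformly from $\{1,\dots,M\}$. Then, independently for each cell with $j_\ell\notin X$, draw a uniform admissible index. Put
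$$r_\ell=64^{-\ell},\qquad u_\ell=\sum_{l<\ell}r_la_{j_l},\qquad x^*=(u_J,0).$$

Given $x=(u,z)$, level $\ell$ computes $w=(u-u_\ell)/r_\ell$ and $\tilde z=z/r_\ell$. It either *passes* or returns a vector $y$, according to the first case that applies.

1. If $\|\tilde z\|\ge30\max\{1,\|w\|\}$, it returns $y=(0,z)$.
2. If $\|w\|>1/8$, it passes when $\langle w,a_{j_\ell}\rangle>\|w\|/32$. Otherwise it returns $y=r_\ell(w,0)$.
3. If $\|w\|\le1/8$, it uses the cell containing $\tilde z$. It passes when $j_\ell\in X$. Otherwise it returns $y=r_\ell(0,-P_i)$, where $i$ is the index drawn for this cell and level.

Write $e=x-x^*=(e_u,z)$ and $j=j_\ell$. We claim that every returned vector satisfies
$$\langle\nabla\Phi(e),y\rangle\ge c_n'\|e\|^2,\qquad\|y\|\le C_n'\|e\|, \tag{17}$$
with positive constants depending only on $n$. Note that $\|e_u/r_\ell-(w-a_j)\|\le1/32$, and hence $\|e_u\|\le3r_\ell\max\{1,\|w\|\}$.

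In case 1, $\|z\|\ge10\|e_u\|$, so
$$\langle\nabla\Phi(e),y\rangle\ge\epsilon(2\|z\|^2-10\|e_u\|\|z\|)\ge\epsilon\|z\|^2 .$$

In case 2, $\langle e_u/r_\ell,w\rangle\ge\|w\|(\|w\|-1/16)\ge\|w\|^2/2$. It follows that $\|y\|/2\le\|e\|\le264\|y\|$, and
$$\langle\nabla\Phi(e),y\rangle\ge\|y\|^2-\|e\|\|y\|/528\ge\|y\|^2/2 .$$

In case 3, $\|e_u/r_\ell+a_j\|\le1/4$ and $\|z\|<30r_\ell\le\Lambda\|e_u\|$. Therefore $\nabla_z\Phi(e)=2\epsilon(z-\|e_u\|b_j)$. By (16), $\langle\nabla\Phi(e),y\rangle\ge2\epsilon c_nr_\ell^2$, while $\frac34r_\ell\le\|e\|\le32r_\ell$. This proves (17).

Since $\nabla\Phi$ is Lipschitz, (17) provides $t_0>0$ and $\eta\in(0,1)$, depending only on $n$, such that
$$V(e-t_0y)\le(1-\eta)V(e).$$
To define $f(x)$, call the levels in increasing order until one returns a vector $y$, and set $f(x)=t_0y$. If all levels pass, set $f(x)=e$. By (4), $f$ satisfies Assumption 1 for the sector (3).

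*Step 4: each level takes order $n^2$ calls.* At any call, at most $n$ values of $j_\ell$ would cause a pass, provided that $n$ is large. In case 3, this follows from $|X|\le k+1$. In case 2, suppose that $q\ge1$ values cause a pass. Summing the corresponding vectors $a_j$ gives $(q/32)^2<q+2^{-11}q^2$, so $q<2048$.

Say that a level *opens* when it first passes. Condition on the procedure's randomness and on all draws at levels below $\ell$. No higher level is called before level $\ell$ opens. Until then, the run is determined by the indices $i$ that level $\ell$ has returned.

Compare this with a reference experiment in which level $\ell$ never passes and each cell has an independent uniform index in $\{1,\dots,k\}$. For each fixed $j_\ell$, any sequence of at most $T$ returned answers has probability at most $(k/(k-1))^T$ times its reference probability. Each such sequence determines the next call, at which at most $n$ values of $j_\ell$ cause a pass. Averaging over $j_\ell$ and summing over the calls gives
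$$\mathsf P(\text{level }\ell\text{ opens within its first }T\text{ calls})\le\Big(\frac k{k-1}\Big)^T\frac{Tn}M .$$
Take $T=\lfloor\frac12(k-1)\log M\rfloor$. For large $n$, we have $T\ge cn^2$, and the probability is at most $Tn/\sqrt M\le1/8$.

*Step 5: conclusion.* Every rule must also work without noise. In that case, we may rescale $x$ and $f$ together so that $\beta=\alpha$. Since $\|x^*\|\le2$, an acceptable output is within $\sqrt{5\alpha}$ of $x^*$.

Let $J$ be the largest integer with $\sqrt{5\alpha}\le64^{-(J-1)}/8$. For $\alpha\le1/320$, we have $J\ge1$ and $J\ge c\log(1/\alpha)$. At an acceptable output, every level has $\|w-a_{j_\ell}\|\le1/4$ and $\|\tilde z\|\le1/8$, so every level passes. If we append one measurement at the output, success therefore implies that all $J$ levels have opened.

For each level, count its calls up to and including its opening. Each measurement contains at most one call that does not pass, so the total count is at most $N+1+J$.

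If $N+1+J<JT/2$, success requires more than $J/2$ levels to open within $T$ calls. By Step 4 and Markov's inequality, this has probability at most $1/4$. Some fixed equation in the family then violates (2). Hence
$$N\ge J(T/2-2)\ge cn^2\log(1/\alpha).\qquad\blacksquare$$

**Remark 12.** The functions in this proof are discontinuous, but the bound also holds for continuous $f$. Fix a procedure and an equation on which it succeeds with probability at most $1/4$. By Lusin's theorem, the matrix function (4), with $v=\nabla V(e)$, is continuous on a compact set that contains all measurement points with probability arbitrarily close to one. Extend it continuously to $\mathbb R^n$ and project onto $\mathcal A$. The resulting continuous equation produces the same run except with arbitrarily small probability.

## 5. Concluding remarks

For a known compact convex sector and noise of bounded covariance, an a priori stopping rule exists exactly when the sector contains no singular matrix. In the ranges covered by Theorem 4, we have determined the worst-case coefficients of $1/\beta$ and $\log(1/\alpha)$ up to absolute constants.

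The procedure stores exponentially many weights and computes a Brouwer zero in each round, and its constants are large. It remains to find out which sectors allow the same number of measurements with polynomial computation. The sector in Theorem 4(c) may also be very ill conditioned, so the optimal coefficient of $\log(1/\alpha)$ for a prescribed $\kappa$ is not settled here.

## References

Aolaritei, L., & Jordan, M. I. (2025). Stopping rules for stochastic gradient descent via anytime-valid confidence sequences. arXiv:2512.13123.

Aolaritei, L., Lévy, L., Bach, F., & Jordan, M. I. (2026). Beyond optimal rates in stochastic optimization: Trajectory-adaptive stopping rules. arXiv:2608.25551.

Blum, J. R. (1954). Multidimensional stochastic approximation methods. *Annals of Mathematical Statistics*, 25.

Catoni, O. (2012). Challenging the empirical mean and empirical variance: A deviation study. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 48.

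Chen, X., Li, Y., & Yannakakis, M. (2024). Computing a fixed point of contraction maps in polynomial queries. In *Proc. STOC*. arXiv:2403.19911.

Chen, Z., Maguluri, S. T., Shakkottai, S., & Shanmugam, K. (2020). Finite-sample analysis of contractive stochastic approximation using smooth convex envelopes. In *Proc. NeurIPS*.

Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R., & Sidford, A. (2015). Uniform sampling for matrix approximation. In *Proc. ITCS*.

Daskalakis, C., Farina, G., & Zhang, B. H. (2026). Polynomial-time computation of $\ell_p$-contraction fixed points for even $p$. arXiv:2607.23863.

Dieuleveut, A., Fort, G., Moulines, E., & Wai, H.-T. (2023). Stochastic approximation beyond gradient for signal processing and machine learning. arXiv:2302.11147.

Forster, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 65.

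Frazier, P. I., Henderson, S. G., & Waeber, R. (2019). Probabilistic bisection converges almost as quickly as stochastic approximation. *Mathematics of Operations Research*, 44.

Glynn, P. W., & Whitt, W. (1992). The asymptotic validity of sequential stopping rules for stochastic simulations. *Annals of Applied Probability*, 2.

Gordon, G. J., Greenwald, A., & Marks, C. (2008). No-regret learning in convex games. In *Proc. ICML*.

Haslebacher, S., Lill, J., Schnider, P., & Weber, S. (2025). Query-efficient fixpoints of $\ell_p$-contractions. arXiv:2503.16089.

Horstein, M. (1963). Sequential transmission using noiseless feedback. *IEEE Transactions on Information Theory*, 9.

Huang, Z., Khachiyan, L., & Sikorski, K. (1999). Approximating fixed points of weakly contracting mappings. *Journal of Complexity*, 15.

Kent, J. T., & Tyler, D. E. (1991). Redescending M-estimates of multivariate location and scatter. *Annals of Statistics*, 19.

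Lugosi, G., & Mendelson, S. (2019). Mean estimation and regression under heavy-tailed distributions: A survey. *Foundations of Computational Mathematics*, 19.

Pliss, V. A. (1958). *Certain problems in the theory of stability of motion in the whole* (in Russian). Leningrad University Press.

*Polynomial-time fixed-point computation in every fixed $\ell_p$ norm* (2026). arXiv:2612.20066.

Robbins, H., & Monro, S. (1951). A stochastic approximation method. *Annals of Mathematical Statistics*, 22.

Ruppert, D. (1985). A Newton–Raphson version of the multivariate Robbins–Monro procedure. *Annals of Statistics*, 13.

Sielken, R. L. (1973). Stopping times for stochastic approximation procedures. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 26.

Stoltz, G., & Lugosi, G. (2007). Learning correlated equilibria in games with compact sets of strategies. *Games and Economic Behavior*, 59.

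Szegő, G. (1975). *Orthogonal polynomials* (4th ed.). American Mathematical Society.

Tsybakov, A. B. (2009). *Introduction to nonparametric estimation*. Springer.

Wada, T., & Fujisaki, Y. (2015). A stopping rule for stochastic approximation. *Automatica*, 60, 1–6.

Yin, G. (1990). A stopping rule for the Robbins–Monro method. *Journal of Optimization Theory and Applications*, 67.
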